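# Which Disturbance Set Is Hardest for Set Membership Estimation? An Isoperimetric Law for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shape of a convex disturbance set makes set membership estimation (SME) of a linear system hardest, and which makes it easiest, when the disturbance is uniform and its covariance is fixed. The volume of the membership set is governed by one affine invariant of the shape, a normalized inverse of its minimal surface area. The law holds up to absolute constants in every dimension and becomes exact as the number of regressors grows, uniformly over all convex bodies. Ellipsoids are the hardest shapes, simplices are the easiest, and boxes are the easiest symmetric ones. With $n_x$ states, an ellipsoid needs asymptotically $\sqrt{n_x}$ times as much data as a simplex. The same invariant controls the diameter, for which we prove a finite-sample bound with sharp dependence on the shape and on both dimensions.

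## I. INTRODUCTION

Consider the linear system
$$x_{t+1}=A^*x_t+B^*u_t+w_t, \tag{1}$$
with $n_x$ states, $n_u$ inputs and disturbances in a known convex set $\mathbb W$. Set membership estimation keeps every pair $(A,B)$ that explains the data with disturbances in $\mathbb W$. A robust adaptive controller must handle all these pairs, so the size of this membership set decides how conservative the controller is.

Known bounds on this size are of two kinds. Write $n_z=n_x+n_u$.

1) *Intervals and boxes.* Scalar regression is treated in [3]. For (1) with box disturbances, Li et al. [2] proved the diameter bound $\tilde O(n_x^{1.5}n_z^2/T)$. Zeng, Yu and Ozay [4] showed that the order $1/T$ is optimal. Recent work extends such bounds to nonlinear dynamics [5], [6].
2) *General convex sets.* Xu and Li [1] bound the diameter using the probability of thin boundary slices and a projection constant $\xi$. They obtain $\tilde O(n_xn_z/(\xi T))$ for polytopes. For the Euclidean ball they obtain $\tilde O((n_xn_z/T)^{1/n_x})$, with the exponent raised to $2/(n_x+1)$ in a later version.

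Upper bounds cannot tell whether one shape is harder than another. Yet in the experiments of [1], SME gains much less over least squares for a ball than for a box. This suggests the following question. *Fix the covariance of the disturbance, so that least squares has the same asymptotic accuracy for all shapes. Which convex set makes the membership set largest, which makes it smallest, and by how much?*

**Our contributions.** We answer the question for uniform disturbances through an affine invariant $\varrho(\mathbb W)$.

- Theorem 1 shows that, for large $T$ and then large $n_z$,
$$\operatorname{vol}(\Theta_T)^{1/(n_xn_z)}=(2.775\ldots+o(1))\,\varrho(\mathbb W)\,\frac{\sigma_w}{\sigma_z}\frac{\sqrt{n_z}}{T}$$
with high probability. Here $\Theta_T$ is the membership set, and $\sigma_w,\sigma_z$ depend only on second moments. The error term is uniform in $n_x$, in $\mathbb W$ and in the system.
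- Theorem 2 identifies shapes that maximize and minimize $\varrho$.
- Theorem 3 and Corollary 2 show that, in normalized coordinates, the diameter has order exactly $\varrho(\mathbb W)\sigma_w\sqrt{n_x}\,n_z/T$.

The proofs draw on two other lines of work. Poisson limits are familiar in nonregular regression [7], and [8] obtains a Poisson zero cell as the limit for independent samples from a convex body. Lemma 1 is a version for dependent regressors. Rotation-invariant zero cells in high dimension are studied in [9]. The *mean* volume of our limit cell is proportional to the volume of a higher-order polar projection body. For these bodies, [10] proves that ellipsoids are extremal at fixed volume, and [11] relates the classical case to minimal surface area up to constants. We determine the *typical* volume, with an exact constant and at both extremes.

Our constant comes from the integral in the learning curve of the perceptron [12]. Rigorous formulas of that type [13], [14] assume regressors with independent entries and a fixed number of outputs. Neither assumption suits (1), so we give a direct argument based on scale invariance.

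**Notations.** From now on $n=n_x$, $m=n_z$ and $d=nm$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. $\mathbb B_R$ is the ball of radius $R$ about $0$, and $y_+=\max(y,0)$. $\operatorname{Ent}$ is differential entropy. The letters $c,C$ denote positive absolute constants. A random vector $X$ has *Poincaré constant* at most $p$ if $\operatorname{Var}f(X)\le p\,\mathbb E\|\nabla f(X)\|^2$ for all smooth $f$.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Problem Formulation

Put $\theta^*=(A^*\ B^*)$ and $z_t=(x_t^\top\ u_t^\top)^\top$. The membership set and its error set are
$$\Theta_T=\{\theta:\ x_{t+1}-\theta z_t\in\mathbb W,\ 0\le t<T\},$$
$$\Gamma_T=\theta^*-\Theta_T=\{\gamma:\ w_t+\gamma z_t\in\mathbb W,\ 0\le t<T\}.$$
The set $\Gamma_T$ is convex and contains $0$. We measure it by its $d$-dimensional volume and its Frobenius diameter. The proofs use only this description of $\Gamma_T$, so the coordinates of $w$ and of $z$ may be changed separately.

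### B. Preliminaries on Surface Area

Let $\mathbb W\subset\mathbb R^n$ be a convex body, that is, compact and convex with nonempty interior. Let $h$ be its support function. Let $S$ be the image of surface measure on $\partial\mathbb W$ under the outer unit normal $\nu$, divided by $\operatorname{vol}(\mathbb W)$. Its total mass $\kappa(\mathbb W)$ is the surface-to-volume ratio. By the divergence theorem,
$$\int\nu\,dS=0,\qquad \int h\,dS=n. \tag{2}$$

Put $\kappa_*(\mathbb W)=\inf_{\det P=1}\kappa(P\mathbb W)$. Petty's theorem ([15], see also [11]) states that the infimum is attained, and that $\kappa(\mathbb W)=\kappa_*(\mathbb W)$ exactly when $\int\nu\nu^\top dS=(\kappa/n)I$. The body is then in *minimal surface position*.

**Definition 1 (shape factor).** Let $w$ be uniform on $\mathbb W$ and put $\sigma_w=(\det\operatorname{Cov}w)^{1/(2n)}$. The shape factor of $\mathbb W$ is
$$\varrho(\mathbb W)=\frac{n}{\sigma_w\,\kappa_*(\mathbb W)}.$$
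It is unchanged by invertible affine maps.

### C. Assumptions

Let $\mathcal F_t=\sigma\{w_0,\dots,w_{t-1},z_0,\dots,z_t\}$.

**Assumption 1 (uniform noise).** Each $w_t$ is uniform on $\mathbb W$ and independent of $\mathcal F_t$.

**Assumption 2 (ergodic regressors).** The $z_t$ are bounded by a constant. There is a probability measure $\mu$ with a log-concave density such that $\frac1T\sum_{t<T}f(z_t)\to\int f\,d\mu$ in probability for every Lipschitz $f$.

We write $\Sigma_z=\int zz^\top d\mu$ and $\sigma_z=(\det\Sigma_z)^{1/(2m)}$.

Assumption 2 covers the standard experiment $u_t=K_0x_t+\zeta_t$. Here $x_0$ is fixed, $A^*+B^*K_0$ is stable, and the $\zeta_t$ are i.i.d., independent of the disturbances, with a compactly supported log-concave density. Indeed, the stationary regressor is full-dimensional and is a limit of linear images of log-concave vectors. The stationary process is ergodic, and $z_t$ approaches it geometrically. In this experiment, $\sigma_z$ depends on $\mathbb W$ only through the mean and covariance of $w_t$.

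## III. THEORETICAL RESULTS & ANALYSIS

### A. The Main Theorem

Let $\Phi$ be the standard normal distribution function, and set
$$c_0=-\int_{\mathbb R}\Phi\log\Phi\approx0.9032,\qquad C_*=\frac{\sqrt{2\pi}}{c_0}\approx2.775 .$$

**Theorem 1 (isoperimetric law).** Under Assumptions 1 and 2,
$$V_T:=\frac{T\operatorname{vol}(\Theta_T)^{1/d}}{\varrho(\mathbb W)\sqrt m\,\sigma_w/\sigma_z}$$
converges in distribution as $T\to\infty$ to a positive random variable $V$. Moreover:

(i) $\sqrt{2\pi}\le\exp(\mathbb E\log V)\le C$;

(ii) $|\mathbb E\log V-\log C_*|\le\Delta_m$, where $\Delta_m$ depends only on $m$ and tends to $0$ as $m\to\infty$;

(iii) $\operatorname{Var}(\log V)\le2/d$.

Since $m\ge n$ in (1), part (ii) applies to every system with many states. Chebyshev's inequality gives a direct comparison of shapes.

**Corollary 1.** For each $\epsilon>0$ there is $m_0$ with the following property. Consider two systems satisfying Assumptions 1 and 2, with disturbance sets $\mathbb W$ and $\mathbb W'$. Suppose that they have the same $n$, the same $m\ge m_0$ and the same $\sigma_w/\sigma_z$. Then for all large $T$, with probability at least $1-\epsilon$,
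$$e^{-\epsilon}\,\frac{\varrho(\mathbb W)}{\varrho(\mathbb W')}\le\left(\frac{\operatorname{vol}\Theta_T}{\operatorname{vol}\Theta_T'}\right)^{1/d}\le e^{\epsilon}\,\frac{\varrho(\mathbb W)}{\varrho(\mathbb W')}.$$

As $\operatorname{vol}(\Theta_T)^{1/d}$ decays like $1/T$, the ratio of shape factors is also the ratio of the sample sizes needed to reach a given small volume.

**Theorem 2 (extremal shapes).** Every convex body in $\mathbb R^n$ satisfies
$$\sqrt{\frac{n+2}{n}}\le\varrho(\mathbb W)\le\sqrt{n+2}.$$
Simplices attain the lower bound. Ellipsoids, and only ellipsoids, attain the upper bound. Centrally symmetric bodies satisfy $\varrho\ge\sqrt3$, with equality for boxes.

**Example 1.** The table lists $\varrho$, together with the projection constant $\xi$ of [1] for the regular member of each family.

| Shape | $\varrho^2$ | $\xi$ |
|---|---|---|
| simplex | $1+2/n$ | $1/n$ |
| weighted $\ell_\infty$ ball | $3$ | $1/\sqrt n$ |
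| weighted $\ell_1$ ball | $(n+1)(n+2)/(2n)$ | $1/\sqrt n$ |
| ellipsoid | $n+2$ | $1$ |

**Example 2.** The regular $N$-gon has $\xi=\cos(\pi/N)$ and $\varrho^2=12\xi^2/(1+2\xi^2)$.

Theorem 2 and the values of $\varrho$ are proved in Appendix A.

**Remark 1.** A standard Bayesian argument shows that other estimators cannot avoid this ranking. Run one control policy for all $\theta^*$ in a ball $U$ on which the assumptions hold, and draw $\theta^*$ uniformly from $U$. The posterior is uniform on $\Theta_T\cap U$. Hence any set estimator $\hat\Theta$ with coverage $1-\alpha$ satisfies
$$\mathbb P\big(\operatorname{vol}\hat\Theta\le\beta\operatorname{vol}(\Theta_T\cap U)\big)\le\alpha+\beta .$$
Here $\Theta_T\subset U$ with probability tending to one by Appendix B, and $\beta^{1/d}\to1$ as $d\to\infty$.

### B. The Diameter

The next bound holds at finite $T$ and does not need Assumption 2. For $b\ge\sigma>0$, define the excitation event
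$$\mathcal E=\Big\{\frac1T\sum_{t<T}\mathbf 1\{\|z_t\|\le b\}\,(\lambda^\top z_t)_+^2\ge\sigma^2\ \text{ for all unit }\lambda\Big\}.$$

**Theorem 3.** Let Assumption 1 hold, with $\mathbb W$ in minimal surface position. Let $L\ge1$ and $T\ge C\big(n^{5/2}(b/\sigma)^3+n^2(b/\sigma)^2L\big)$. With probability at least $\mathbb P(\mathcal E)-e^{-L}$,
$$\operatorname{diam}(\Theta_T)\le C\,\frac{\varrho(\mathbb W)\sigma_w}{\sigma T}\Big(\sqrt n\,\frac{b^2}{\sigma^2}+L\frac b\sigma\Big).$$

**Corollary 2.** Let Assumptions 1 and 2 hold with $\mu$ centered. Let $\det P=1$, with $P\mathbb W$ in minimal surface position. For all large $T$, with probability at least $0.99$,
$$c\,\frac{\varrho(\mathbb W)\sigma_w\sqrt n\,m}{T}\le\operatorname{diam}\big(P\,\Theta_T\,\Sigma_z^{1/2}\big)\le C\,\frac{\varrho(\mathbb W)\sigma_w\sqrt n\,m}{T}.$$

Both are proved in Appendix E.

### C. Discussion: How the Shape Enters

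Suppose that the regressors are centered with $\Sigma_z=I$. The diameter then has order $\sqrt n\,m/T$ for the unit $\ell_\infty$ and $\ell_2$ balls, and $m/T$ for the unit $\ell_1$ ball. These two-sided estimates sharpen the bounds of [1], [2] in our setting. Those papers also allow other disturbance laws.

The quantities in [1] do not order the shapes. The $\ell_1$ and $\ell_\infty$ balls have the same $\xi$, and both have slice probabilities linear in the thickness. At equal covariance, however, the $\ell_1$ ball needs about $\sqrt{n/6}$ times as much data for large $n$. It is within a factor $\sqrt2$ of the worst shape. Along the polygons considered in [1], $\varrho$ increases with $\xi$.

## IV. PROOF OF THEOREM 1

We first pass to a Poisson model. We then compute its volume through the entropy of a Gaussian restricted to it.

Take a Poisson process of points $(\nu,z,r)$, $r>0$, with intensity $S(d\nu)\,\mu(dz)\,dr$. Define
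$$Z=\{\gamma\in\mathbb R^{n\times m}:\ \nu^\top\gamma z\le r\ \text{ for all points }(\nu,z,r)\}.$$

**Lemma 1.** Almost surely $Z$ is a polytope with $\mathbb B_{R_-}\subset Z\subset\mathbb B_{R_+}$, where $\log R_-$ and $R_+$ have all moments. Moreover, $T^d\operatorname{vol}(\Theta_T)\to\operatorname{vol}(Z)$ in distribution.

Replace $(w,z)$ by $(\alpha Pw,\Sigma_z^{-1/2}z)$, where $\alpha>0$ and $\det P=1$. This maps $\Gamma_T$ to $\alpha P\Gamma_T\Sigma_z^{1/2}$ and leaves $V_T$ unchanged. By Petty's theorem we may therefore assume
$$\int\nu\nu^\top dS=\sqrt m\,I_n,\qquad\kappa=n\sqrt m,\qquad\Sigma_z=I_m. \tag{3}$$
Then $V=\operatorname{vol}(Z)^{1/d}$.

Let $E\subset\mathbb R^m$ be a subspace of dimension $k\ge1$, with orthogonal projection $\Pi_E$. Put $\mathcal M_E=\{\gamma:\gamma=\gamma\Pi_E\}$. The section $Z_E=Z\cap\mathcal M_E$ is the cell generated by the regressors $\Pi_Ez$.

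Let $\mathcal N$ be the standard Gaussian measure on $\mathcal M_E$, and let $\theta\sim\mathcal N$ be independent of $Z$. For $\tau>0$ put
$$K=\theta+Z_E/\tau,\qquad\pi_K=\mathcal N(\,\cdot\mid K),\qquad H_E(\tau)=\mathbb E\operatorname{Ent}(\pi_K).$$
Given $K$, let $\theta'$ have law $\pi_K$ and mean $\bar\theta$. Define the $n\times n$ matrix
$$\Sigma=\int(\theta'-\bar\theta)(\theta'-\bar\theta)^\top d\pi_K .$$

For a real random variable $Y$ with distribution function $F$, its cumulative entropy is $\mathcal C(Y)=-\int F\log F\,dy$. This functional is translation invariant and positively homogeneous.

**Lemma 2.** (a) Given $K$, the law of $\theta$ is $\pi_K$.

(b) With $\mathcal C$ computed under $\pi_K$,
$$-\tau H_E'(\tau)=nk-\mathbb E\operatorname{tr}\Sigma=\tau\,\mathbb E\iint\mathcal C(\nu^\top\theta'z)\,dS\,d\mu. \tag{4}$$

(c) $H_E(0+)=\frac{nk}2\log(2\pi e)$, and $H_E(\tau)+nk\log\tau\to\mathbb E\log\operatorname{vol}(Z_E)$ as $\tau\to\infty$.

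(d) $\operatorname{Var}(\log\operatorname{vol}Z)\le2d$.

Part (a) is the Nishimori identity of this model. The first equality in (4) is a form of the relation between information and mean-square error [16]. Part (d) proves Theorem 1(iii).

**Lemma 3.** There are absolute constants $c_1>0$ and $\epsilon_k\in[0,1]$, with $\epsilon_k\to0$, such that the following holds. Let $Y,z\in\mathbb R^k$ be independent with log-concave densities. Let $Y$ be bounded and centered with Poincaré constant at most $1$, and let $\mathbb Ezz^\top=I$. Put $s^2=\mathbb E\|Y\|^2$. With $\mathcal C$ computed given $z$,
$$c_1s\le\mathbb E_z\,\mathcal C(Y^\top z)\le s,\qquad\big|\mathbb E_z\,\mathcal C(Y^\top z)-c_0s\big|\le\epsilon_k\sqrt k .$$

The second estimate rests on a conditional version of the central limit theorem for inner products in [17]. The three lemmas are proved in Appendices B–D.

A Gaussian restricted to a convex set has Poincaré constant at most $1$, by the Brascamp–Lieb inequality [18]. So Lemma 3 applies in (4), for fixed $K$ and $\nu$, to $Y=(\theta'-\bar\theta)^\top\nu$ and $\Pi_Ez$. Here $s^2=\nu^\top\Sigma\nu\le k$.

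For $E=\mathbb R^m$, write $H=H_E$ and
$$v(\tau)=\frac{\mathbb E\operatorname{tr}\Sigma}{d},\qquad\ell(\tau)=\frac{H(\tau)}d+\log\tau .$$
Lemma 2 gives
$$\ell'(\tau)=v(\tau)/\tau\ge0,\qquad\ell(\infty)=\mathbb E\log V. \tag{5}$$

**Lower bound.** By Cauchy–Schwarz and (3), $\mathbb E\int\sqrt{\nu^\top\Sigma\nu}\,dS\le d\sqrt v$. Put $p=-H'/d$. Then (4) and Lemma 3 give
$$v=1-\tau p,\qquad p\le a\sqrt v+\epsilon,$$
both for $(a,\epsilon)=(1,0)$ and for $(a,\epsilon)=(c_0,\epsilon_m)$.

Let $g(u)$ be the positive root of $g^2+ug=1$. If $y=(p-\epsilon)/a$ is positive, then $y^2\le v\le1-a\tau y$. In all cases, therefore, $p\le a\,g(a\tau)+\epsilon$. The substitution $u=1/g-g$ gives
$$\int_0^Ug\,du=-\log g(U)+\frac{1-g(U)^2}2\le\log(U+1)+\frac12 .$$
Integrating the bound on $p$ from $0$ to $\tau$ and using (5), we get
$$\mathbb E\log V\ge\ell(\tau)\ge\log\frac{\sqrt{2\pi}}{a+1/\tau}-\epsilon\tau. \tag{6}$$
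Taking $(a,\epsilon)=(1,0)$ and $\tau\to\infty$ proves the lower bound in (i). Taking $(c_0,\epsilon_m)$, then $m\to\infty$ and then $\tau\to\infty$, proves the lower bound in (ii).

**Upper bound.** Return to a general $E$ and put $x=\frac1n\mathbb E\operatorname{tr}\big[(\Sigma/k)^{1/2}\big]$. Since $\sqrt{\nu^\top\Sigma\nu}\ge\nu^\top\Sigma^{1/2}\nu$, the normalization (3) gives
$$\mathbb E\int\sqrt{\nu^\top\Sigma\nu}\,dS\ge n\sqrt{mk}\,x .$$
The right side of (4) is at most $nk$. Lemma 3 thus yields
$$x\le x_k:=\frac1\tau\min\Big\{\frac{\sqrt{k/m}}{c_1},\ \frac{\sqrt{k/m}+\tau\epsilon_k}{c_0}\Big\}. \tag{7}$$

Now reveal $\theta$ one column at a time. For a unit vector $\lambda\in E$, let $E'=E\cap\lambda^\perp$. The chain rule splits $\operatorname{Ent}(\pi_K)$ into $\operatorname{Ent}(\theta'\lambda)$ and the average entropy of $\pi_K$ conditioned on the value of $\theta'\lambda$. By Lemma 2(a), under the expectation this value may be taken to be $\theta\lambda$. The conditional law is then the standard Gaussian on $\mathcal M_{E'}$ restricted to $\theta\Pi_{E'}+Z_{E'}/\tau$. Hence, with $H_{\{0\}}=0$,
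$$H_E-H_{E'}=\mathbb E\operatorname{Ent}(\theta'\lambda)\le\tfrac12\,\mathbb E\log\det\big(2\pi e\operatorname{Cov}_{\pi_K}(\theta'\lambda)\big).$$

The average of this covariance over unit $\lambda\in E$ is $\Sigma/k$. Apply concavity of $\log\det$, the arithmetic–geometric mean inequality and Jensen's inequality. They show that the average of the right side is at most $n\log(\sqrt{2\pi e}\,x_k)$. This bound holds for every $k$-dimensional $E$, so induction on $k$ gives
$$\ell(\tau)\le\log\sqrt{2\pi e}+\frac1m\sum_{k=1}^m\log(\tau x_k).$$

For $E=\mathbb R^m$ we have $\Sigma/m\preceq I$, so $v\le x\le1/(c_1\tau)$. By (5),
$$\mathbb E\log V\le\log\sqrt{2\pi e}+\frac1m\sum_{k=1}^m\log(\tau x_k)+\frac1{c_1\tau}. \tag{8}$$
The first entry of the minimum in (7) proves the upper bound in (i). By the second entry, for fixed $\tau$ and $m\to\infty$, the average in (8) has upper limit at most
$$\int_0^1\log(\sqrt u/c_0)\,du=-\tfrac12-\log c_0 .$$
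Letting $\tau\to\infty$ gives the upper limit $\log C_*$.

The bounds (6) and (8) involve only $m$ and $\tau$. This proves (ii) with the stated uniformity. ∎

## V. CONCLUSIONS AND FUTURE DIRECTIONS

For uniform disturbances, the shape of $\mathbb W$ affects the size of the membership set through its minimal surface area. At equal covariance, ellipsoids are hardest and simplices easiest, with a gap of $\sqrt{n_x}$.

The ranking is exact in the limit of many regressors. For small $n_z$ we have proved it only up to an absolute factor. Open questions include: 1) whether simplices are exactly optimal for each fixed $n_z$; 2) how large $T$ must be for Theorem 1 to be accurate; 3) what replaces $\varrho$ for nonuniform disturbances.

## APPENDIX

### A. Proofs of Theorem 2 and Examples 1 & 2

Let $\omega_n$ be the volume of the unit ball. The isoperimetric inequality gives $\kappa_*\ge n(\omega_n/\operatorname{vol}\mathbb W)^{1/n}$, with equality only for ellipsoids. Among sets of given volume, the centered ball minimizes $\int\|w\|^2dw$. Applied in a position where the covariance is scalar, this gives
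$$\sigma_w\ge\frac{(\operatorname{vol}\mathbb W/\omega_n)^{1/n}}{\sqrt{n+2}},$$
with equality for ellipsoids. Multiplying the two inequalities proves the upper bound and its equality case.

For the lower bounds, assume that $w$ is centered with identity covariance. By (2), $\varrho\ge n/\kappa\ge\min h$. Such a body contains the centered ball of radius $\sqrt{(n+2)/n}$ [19, Theorem 4.1]. If $\mathbb W$ is symmetric, then $\nu^\top w$ has an even unimodal density on $[-h(\nu),h(\nu)]$. Its variance is thus at most $h(\nu)^2/3$, so $h\ge\sqrt3$.

The regular simplex, cube, cross-polytope and polygons have irreducible symmetry groups. Both $\operatorname{Cov}w$ and $\int\nu\nu^\top dS$ are therefore scalar. All facets lie at the same distance $r$ from the center, so (2) and Petty's theorem give $\varrho=r/\sigma_w$. Direct integration gives the following pairs $(r^2,\sigma_w^2)$:

- simplex of circumradius $1$: $\big(n^{-2},\ 1/(n(n+2))\big)$;
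- unit $\ell_\infty$ ball: $(1,\ 1/3)$;
- unit $\ell_1$ ball: $\big(1/n,\ 2/((n+1)(n+2))\big)$;
- $N$-gon of inradius $1$: $\big(1,\ (3+\tan^2(\pi/N))/12\big)$.

Affine invariance covers the remaining members of each family. ∎

### B. Proof of Lemma 1

*The cell.* The points with $r\le s\|z\|$ have total intensity $s\kappa\int\|z\|d\mu$. So the hyperplanes are locally finite, and $R_-=\min r/\|z\|$ is exponentially distributed.

For a unit matrix $\gamma$, the function $\nu^\top\gamma z$ has integral zero under $S\otimes\mu$ and is not almost everywhere zero. By compactness, there are $\epsilon>0$ and finitely many sets $D_j$ of positive measure such that every unit $\gamma$ satisfies $\nu^\top\gamma z\ge\epsilon$ throughout some $D_j$. Let $r_j$ be the least $r$ among the points with $(\nu,z)\in D_j$. Each $r_j$ is exponential, and we may take $R_+=\max_jr_j/\epsilon$.

*Inclusion probabilities.* Fix $\gamma_1,\dots,\gamma_q$. For $w$ uniform on $\mathbb W$, put
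$$p_T(z)=\mathbb P\big(w+\gamma_jz/T\notin\mathbb W\text{ for some }j\big),\qquad f_z(\nu)=\max_j(\nu^\top\gamma_jz)_+ .$$
The points $w\in\mathbb W$ for which this event fails form the body $\{w:\nu^\top w\le h(\nu)-f_z(\nu)/T\ \text{for all unit }\nu\}$. Aleksandrov's variational lemma [20, Lemma 7.5.3] states that its volume is $\operatorname{vol}(\mathbb W)\big(1-T^{-1}\int f_z\,dS+o(1/T)\big)$. Thus $Tp_T(z)\to\int f_z\,dS$.

The functions $Tp_T$ are uniformly Lipschitz, because $\operatorname{vol}(\mathbb W\,\triangle\,(\mathbb W+y))\le\kappa\|y\|\operatorname{vol}\mathbb W$. The convergence is therefore uniform on bounded sets. By Assumption 2,
$$G_T:=\prod_{t<T}\big(1-p_T(z_t)\big)\to\exp\Big(-\iint f_z\,dS\,d\mu\Big)=\mathbb P(\gamma_1,\dots,\gamma_q\in Z)$$
in probability. For large $T$, $G_T$ is bounded below by a positive constant. Successive conditioning gives $\mathbb E\big[\mathbf 1\{\gamma_1,\dots,\gamma_q\in T\Gamma_T\}/G_T\big]=1$. Hence
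$$\mathbb P(\gamma_1,\dots,\gamma_q\in T\Gamma_T)\to\mathbb P(\gamma_1,\dots,\gamma_q\in Z). \tag{9}$$
Integrating (9) shows that all moments of $\operatorname{vol}(T\Gamma_T\cap\mathbb B_R)$ converge to those of $\operatorname{vol}(Z\cap\mathbb B_R)$. These variables are bounded, so they converge in distribution.

*Removing the truncation.* Apply (9) to the vertices of a small cross-polytope. It shows that $\liminf_T\mathbb P(\mathbb B_\epsilon\subset T\Gamma_T)\to1$ as $\epsilon\to0$.

Suppose that $\mathbb B_\epsilon\subset T\Gamma_T\not\subset\mathbb B_R$, with $R>3\epsilon$. By convexity, $T\Gamma_T$ contains a ball of radius $\epsilon/2$ inside $\mathbb B_R\setminus\mathbb B_{R/3}$. By (9), the expected volume of $T\Gamma_T$ in this shell has a limit that is at most $\mathbb E\operatorname{vol}(Z\setminus\mathbb B_{R/3})$. This tends to $0$ as $R\to\infty$. Markov's inequality now gives
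$$\lim_{R\to\infty}\limsup_{T\to\infty}\mathbb P(T\Gamma_T\not\subset\mathbb B_R)=0,$$
which completes the proof. ∎

### C. Proof of Lemma 2

The set $Z_E/\tau$ is the cell of a Poisson process with intensity $\tau\,dS\,d\mu\,dr$. Let $\varphi$ be the density of $\mathcal N$. The moment bounds in Lemma 1 justify the differentiations and limits under expectations below.

(a) For fixed $\theta,\theta'$, let $Q_{\theta,\theta'}$ be the law of $K=\theta+Z_E/\tau$ restricted to the event $\theta'\in K$. In the variable $y=\nu^\top\theta z+r$, the cell $K$ is generated by a Poisson process on $\{y>\nu^\top\theta z\}$. The event $\theta'\in K$ has probability
$$\exp\Big(-\tau\iint\big(\nu^\top(\theta'-\theta)z\big)_+dS\,d\mu\Big),$$
which is symmetric in $\theta,\theta'$ by (2). Given this event, the process is Poisson on $\{y>\max(\nu^\top\theta z,\nu^\top\theta'z)\}$. Hence $Q_{\theta,\theta'}=Q_{\theta',\theta}$. For measurable $f\ge0$, this symmetry gives
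$$\mathbb Ef(\theta,K)=\iiint\frac{f(\theta,K)}{\mathcal N(K)}\,Q_{\theta,\theta'}(dK)\,\mathcal N(d\theta)\,\mathcal N(d\theta')=\mathbb E\int f(\theta',K)\,d\pi_K(\theta').$$

(b), (c) By (a),
$$H_E(\tau)=\frac{nk}2\log(2\pi e)+\mathbb E\log\mathcal N(K),\qquad\mathcal N(K)=\tau^{-nk}\int_{Z_E}\varphi(\theta+\gamma/\tau)\,d\gamma .$$
As $\tau\downarrow0$ we have $\mathcal N(K)\uparrow1$. As $\tau\to\infty$, the integral tends to $\varphi(\theta)\operatorname{vol}(Z_E)$. This proves (c).

Differentiation gives $-\tau H_E'=\mathbb ED$, where
$$D=nk-\int\langle\theta',\theta'-\theta\rangle\,d\pi_K(\theta').$$
By (a), $\mathbb E[D\mid K]=nk-\operatorname{tr}\Sigma$. This is the first equality in (4).

Next, $D$ is the integral over $K$ of the divergence of the field $\theta'\mapsto(\theta'-\theta)\varphi(\theta')/\mathcal N(K)$. It therefore equals the sum of the fluxes through the facets. Put
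$$G_\tau(r)=\pi_K\big(\nu^\top(\theta'-\theta)z\le r\big).$$
The flux through the facet belonging to a point $(\nu,z,r)$ is $rG_\tau'(r)/G_\tau(r)$, with $G_\tau$ computed after deleting that point. The Mecke formula [21, Theorem 4.1] replaces the expected sum over points by an integral against the intensity. With Tonelli's theorem, it gives
$$\mathbb ED=\tau\,\mathbb E\iiint r\,\frac{G_\tau'(r)}{G_\tau(r)}\,dr\,dS\,d\mu=\tau\,\mathbb E\iiint-\log G_\tau(r)\,dr\,dS\,d\mu .$$

Let $F$ be the distribution function of $\nu^\top\theta'z$ under $\pi_K$, so that $G_\tau(r)=F(\nu^\top\theta z+r)$. By (a), every measurable $\psi\ge0$ satisfies
$$\mathbb E\Big[\int_0^\infty\psi(G_\tau(r))\,dr\ \Big|\ K\Big]=\int_{\mathbb R}F\,\psi(F)\,dy. \tag{10}$$
Taking $\psi=-\log$ completes (4).

(d) Take $E=\mathbb R^m$. The function $F$ is log-concave. Under the substitution $u=-\log F(y)$, we thus have $|dy|=\omega(u)\,du$ with $\omega$ nonincreasing. Therefore
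$$\int F\log^2F\,dy+2\int F\log F\,dy=\int_0^\infty(u^2-2u)e^{-u}\omega(u)\,du\le\omega(2)\int_0^\infty(u^2-2u)e^{-u}du=0 .$$
Combining this with (10) and (4) gives
$$\mathbb E\iiint\log^2G_\tau(r/\tau)\,dr\,dS\,d\mu\le2d .$$

As $\tau\to\infty$, $G_\tau(r/\tau)$ tends to the fraction of $\operatorname{vol}(Z)$ that survives the addition of the point $(\nu,z,r)$. The Poisson Poincaré inequality [21, Theorem 18.7] bounds the variance of a square-integrable functional by the expected integral, against the intensity, of its squared change when one point is added. Fatou's lemma now proves (d). ∎

### D. Proof of Lemma 3

We use three known facts about log-concave laws.

- A one-dimensional density with standard deviation $\varsigma$ is at most $1/\varsigma$ [22, Lemma 5.5].
- Every log-concave vector $X$ satisfies $\mathbb E\|X\|\ge c(\mathbb E\|X\|^2)^{1/2}$ [22, Theorem 5.22].
- A log-concave vector in $\mathbb R^k$ with covariance at most $I$ has Poincaré constant at most $p_k=C\log(k+1)$ [23].

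*First estimate.* Let $U$ be real and log-concave, with density $f$, distribution function $F$ and standard deviation $\varsigma$. Then
$$\mathcal C(U)=\int\operatorname{Cov}\big(\mathbf 1\{U>y\},\log F(U)\big)\,dy=\operatorname{Cov}\big(U,\log F(U)\big)\le\varsigma,$$
because $-\log F(U)$ is standard exponential. Also $\mathcal C(U)\ge\varsigma\int(-F\log F)f\,dy=\varsigma/4$.

Given $z$, the variable $Y^\top z$ has standard deviation $\|\Lambda^{1/2}z\|$, where $\Lambda=\operatorname{Cov}Y\preceq I$. Since $\mathbb E\|\Lambda^{1/2}z\|^2=s^2$, the first estimate follows from the second fact.

*Second estimate.* Define $\epsilon_k$ as the supremum of $k^{-1/2}|\mathbb E_z\,\mathcal C(Y^\top z)-c_0s|$. It is at most $1$, because $s^2\le k$. To prove $\epsilon_k\to0$, take any sequence of examples with $k\to\infty$. It suffices to show that the normalized error tends to $0$ along a subsequence. We may assume $s^2/k\to q\in[0,1]$.

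Let $X$ be either $Y$ or $(Y-Y')/\sqrt2$, where $Y'$ is an independent copy. In both cases $X$ is centered, has Poincaré constant at most $1$, and satisfies $\mathbb E\|X\|^2=s^2$. For smooth vector fields $\psi$,
$$|\mathbb E\,X^\top\psi(X)|\le s\,\big(\mathbb E\|D\psi(X)\|^2\big)^{1/2}.$$
As in [24], the Riesz representation theorem gives a matrix field $M=M(X)$ with
$$\mathbb E\,X^\top\psi(X)=\mathbb E\langle M,D\psi(X)\rangle,\qquad\mathbb E\|M\|^2\le k .$$

Put $U=X^\top z/\sqrt k$ and $\chi(u)=\mathbb Ee^{iuU}$. Apply the last identity, given $z$, to $\psi=ze^{iuU}$ and to $\psi=Xe^{iuU}$. This gives
$$\chi'(u)=-\frac uk\,\mathbb E\big[z^\top Mz\,e^{iuU}\big],$$
$$\mathbb E\big[\|X\|^2e^{iuU}\big]=\mathbb E\big[\operatorname{tr}M\,e^{iuU}\big]+\frac{iu}{\sqrt k}\,\mathbb E\big[X^\top Mz\,e^{iuU}\big].$$
The Poincaré inequalities for $z$ and $X$, together with Cauchy–Schwarz, give
$$\mathbb E|z^\top Mz-\operatorname{tr}M|\le2\sqrt{p_kk},\qquad\mathbb E\big|\|X\|^2-s^2\big|\le2\sqrt k,\qquad\mathbb E|X^\top Mz|\le k .$$
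Consequently,
$$\Big|\chi'(u)+\frac{s^2}k\,u\,\chi(u)\Big|\le\frac{|u|\,(2\sqrt{p_k}+2+|u|)}{\sqrt k}.$$
Since $\chi(0)=1$, it follows that $\chi(u)\to e^{-qu^2/2}$ for both choices of $X$.

Let $\chi_z$ be the characteristic function of $Y^\top z/\sqrt k$ given $z$. The two choices of $X$ give $\mathbb E\chi_z(u)\to e^{-qu^2/2}$ and $\mathbb E|\chi_z(u)|^2\to e^{-qu^2}$. Thus $\chi_z(u)\to e^{-qu^2/2}$ in $L^2$. The conditional variance $z^\top\Lambda z/k$ also tends to $q$ in $L^2$, since its own variance is at most $4p_k/k$.

Realize the sequence on one probability space. Pass to a subsequence along which these limits hold almost surely, for all rational $u$. Almost surely, the conditional laws are then centered, have bounded variances, and converge weakly to $N(0,q)$.

We have $-F\log F\le2\min(F,1-F)^{3/4}$. Chebyshev's inequality therefore supplies an integrable majorant, and $\mathcal C(Y^\top z/\sqrt k)\to c_0\sqrt q$ almost surely. These variables have second moments at most $1$, so their expectations converge too. ∎

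### E. Proofs of Theorem 3 and Corollary 2

*a) Theorem 3.* We apply the PAC-Bayesian margin argument of [25] at each depth below the boundary of $\mathbb W$. The number of constraints grows with the depth, which makes the errors summable without a logarithmic loss.

Translating $\mathbb W$ does not change $\Gamma_T$, so put the origin at the center of a largest inscribed ball. Its radius is at least $1/\kappa$. Indeed, $\operatorname{vol}\mathbb W$ is the integral of the surface areas of the inner parallel bodies, and each of these is at most the surface area of $\mathbb W$.

Let $\nu_t$ be the outer normal at the point where the ray through $w_t$ meets $\partial\mathbb W$. Put $r_t=h(\nu_t)-\nu_t^\top w_t$. In polar coordinates, $(\nu_t,r_t)$ has law
$$\big(1-r/h(\nu)\big)^{n-1}S(d\nu)\,dr,\qquad0<r<h(\nu).$$
The first factor lies in $[\frac12,1]$ when $r\le1/(2n\kappa)$.

Put $\tilde z_t=z_t\mathbf 1\{\|z_t\|\le b\}$. Every $\gamma\in\Gamma_T$ satisfies $\nu_t^\top\gamma\tilde z_t\le r_t$. Let $Q$ be the product of $S/\kappa$ and the empirical law of the $\tilde z_t$. For absolute constants $a\le\frac12$ and $a'$ to be chosen, set
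$$\delta=\frac{a'n}{\kappa\sigma T}\Big(\sqrt n\,\frac{b^2}{\sigma^2}+L\frac b\sigma\Big),\qquad R_j=2^j\,\frac{a\sigma\delta}{\sqrt n}.$$
Let $J\ge0$ be the largest index with $2R_J\le\delta b$. The condition on $T$ gives $R_J\le1/(2n\kappa)$. For $0\le j\le J$, put
$$L_j=L+2+J-j,\qquad s_j^2=\frac{R_j^2}{4(j+1)b^2},$$
$$N_j(\gamma)=\#\{t<T:\ r_t\le R_j,\ \nu_t^\top\gamma\tilde z_t>2R_j\},\qquad q_j(\gamma)=Q(\nu^\top\gamma z>2R_j).$$

For fixed $\gamma'$, the conditional probabilities of the events counted by $N_j(\gamma')$ sum to at least $\frac12\kappa TR_jq_j(\gamma')$. A Bernoulli variable $I$ with mean $p$ satisfies $\mathbb Ee^{-I}\le e^{-p/2}$. Successive conditioning therefore gives
$$\mathbb E\exp\big(\tfrac14\kappa TR_jq_j(\gamma')-N_j(\gamma')\big)\le1 .$$
Integrate over $\gamma'\sim N(0,s_j^2I)$ and apply Markov's inequality. Then use the variational formula for relative entropy. With probability at least $1-e^{-L_j}$, simultaneously for all $\|\gamma\|=\delta$,
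$$\mathbb E_{\gamma'\sim N(\gamma,s_j^2I)}\big[\tfrac14\kappa TR_jq_j(\gamma')-N_j(\gamma')\big]\le\frac{\delta^2}{2s_j^2}+L_j. \tag{11}$$
By Chernoff's bound, $\#\{t:r_t\le R_j\}\le2\kappa TR_j+L_j$ with probability at least $1-e^{-L_j}$. All these events hold together with probability at least $1-e^{-L}$. We work on their intersection with $\mathcal E$.

Suppose that some $\gamma\in\Gamma_T$ has norm $\delta$. Gaussian symmetry gives $\mathbb E_{\gamma'}q_j(\gamma')\ge q_j(\gamma)/2$. A time with $r_t\le R_j$ has $\nu_t^\top\gamma\tilde z_t\le R_j$. It is thus counted by $N_j(\gamma')$ with probability at most $e^{-R_j^2/(2s_j^2b^2)}=e^{-2(j+1)}$. Substitution in (11) gives
$$q_j(\gamma)\le16e^{-2(j+1)}+\frac{16}{\kappa TR_j}\Big(\frac{(j+1)b^2\delta^2}{R_j^2}+L_j\Big).$$
Since $\nu^\top\gamma z\le\delta b<4R_J$ on the support of $Q$,
$$\int(\nu^\top\gamma z)_+^2\,dQ\le4R_0^2+16\sum_{j=0}^JR_j^2q_j(\gamma)\le C\Big(R_0^2+\frac{b^2\delta^2}{\kappa TR_0}+\frac{\delta bL}{\kappa T}\Big).$$

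On the other hand, the event $\mathcal E$ and the minimal surface position give
$$\int(\nu^\top\gamma z)_+^2\,dQ\ge\frac{\sigma^2}{\kappa}\int\|\gamma^\top\nu\|^2dS=\frac{\sigma^2\delta^2}n .$$
The two bounds imply $1\le C\big(a^2+1/(aa')+1/a'\big)$. This is false if $a$ is small and then $a'$ is large.

So $\Gamma_T$ has no point of norm $\delta$. Being convex and containing $0$, it lies in $\mathbb B_\delta$. Since $n/\kappa=\varrho\sigma_w$, the theorem follows. ∎

*b) Corollary 2.* Change coordinates so that $P=I$ and $\Sigma_z=I$. For unit $\lambda$, the variable $\lambda^\top z$ has density at most $1$ and is nonnegative with probability at least $1/e$ [22, Lemmas 5.4 and 5.5]. With Markov's inequality,
$$\mu\big(\lambda^\top z\ge0.1,\ \|z\|\le4\sqrt m\big)\ge\frac1e-0.1-\frac1{16}>0.2 .$$
Apply Assumption 2 to $(\lambda^\top z)_+^2$ times a Lipschitz cutoff between the radii $4\sqrt m$ and $5\sqrt m$, for $\lambda$ in a sufficiently fine finite net. This shows that $\mathbb P(\mathcal E)\to1$ for $b=5\sqrt m$ and $\sigma=0.04$. Theorem 3 with $L=6$ gives the upper bound.

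For the lower bound, the isodiametric inequality gives $\operatorname{diam}(\Theta_T)\ge c\sqrt d\,\operatorname{vol}(\Theta_T)^{1/d}$. By Theorem 1(i), (iii) and Chebyshev's inequality, $V_T\ge c$ with probability at least $0.995$ for large $T$. Since $\sqrt d\sqrt m=\sqrt n\,m$, the claim follows. ∎
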